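# Spurious roots of the exact and randomized likelihood equations for the magnitude of a Gaussian process observed with noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** The likelihood equation for the magnitude $b$ of a Gaussian process, observed in white noise of known variance, contains a trace. In large problems this trace is replaced by an average over $n_{\rm R}$ fixed Gaussian probe vectors. The effect on the variance of a consistent root is known. We ask whether the replacement also creates roots. For the Ornstein–Uhlenbeck process at $n+1$ equally spaced sites of $[0,1]$, with the shape parameter held at any fixed value, the exact equation has several positive roots with probability $\exp\{-(c+o(1))n^{1/3}\}$. For the randomized equation with $n_{\rm R}=o(n^{1/3})$, the probability is $\exp\{-(c'+o(1))(n_{\rm R}n)^{1/4}\}$. Both constants are explicit, and the exact exponent is recovered if and only if $n_{\rm R}/n^{1/3}\to\infty$. Capping the trace estimate at a freely available bound restores it with a single probe. We prove analogous results for correctly specified models with power-law eigenvalues. In the worst case over all covariance matrices, by contrast, the probes cost nothing to first order. Among correctly specified models whose Fisher information for $\log b$ is at least $t/2$, the largest probability of several roots is asymptotic to $(2\pi t)^{-1/2}$, whatever $n_{\rm R}$.

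*Key words and phrases:* Gaussian process, infill asymptotics, likelihood equation, measurement error, multiple roots, randomized trace, small-ball probability.

## 1. Introduction

Let the observations follow the model

$$\mathbf y\sim N(0,I+b_0K),\tag{1.1}$$

where $K\ne0$ is a known positive semidefinite matrix and $b_0>0$ is to be estimated. The noise variance is known throughout and is set to 1. With the influence matrix $A(b)=bK(I+bK)^{-1}$, the derivative of $-2$ times the log likelihood is $b^{-1}\{\operatorname{tr}A(b)-\mathbf y'A(b)[I-A(b)]\mathbf y\}$. Its randomized version is

$$S(b)=\frac1b\Big\{\frac1{n_{\rm R}}\sum_{r=1}^{n_{\rm R}}\mathbf w_r'A(b)\mathbf w_r-\mathbf y'A(b)[I-A(b)]\mathbf y\Big\}.\tag{1.2}$$

The probes $\mathbf w_r\sim N(0,I)$ are independent of each other and of $\mathbf y$, and are kept for all $b$. We let $n_{\rm R}=\infty$ stand for the exact score. We write $N$ for the number of distinct roots of $S$ in $(0,\infty)$.

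Girard (preprint) studied (1.2) for the Ornstein–Uhlenbeck model of Chen, Simpson and Ying (2000), in which

$$\mathbf y\sim N(0,I+b_0K(\theta_0)),\qquad K(\theta)=\big(e^{-\theta|i-j|/n}\big)_{0\le i,j\le n}.\tag{1.3}$$

He found that a consistent root loses only a factor $1+1/n_{\rm R}$ in asymptotic variance. Because $S$ may have several roots, he also built a randomized likelihood to choose among them, over an interval bounded away from zero. He noted that the trace estimate behaves much worse at $b=0$.

This suggests a second comparison of the two equations. *How often does each have several roots, and are the probes responsible?*

For (1.3), the probes are responsible. We show that $-\log P(N\ge2)$ is of order $n^{1/3}$ for the exact equation, but only of order $n^{1/4}$ for any fixed number of probes. Neither is the order $n^{1/2}$ of the Fisher information. Up to a vanishing relative error, several roots occur exactly when $b=0$ is a local maximum of the exact or randomized likelihood. For the exact equation this requires unusually small leading principal components of the data. For the randomized equation, an unusually large leading component of the probes can do part of the work. This mechanism also suggests a remedy, which needs no additional linear solve.

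For arbitrary $K$ the picture is different. The probability of several roots can decay as slowly as the inverse square root of the information. We find the sharp constant, and it does not depend on $n_{\rm R}$.

Earlier comparisons of exact and randomized methods concern the covariance of the estimating equations (Stein, Chen and Anitescu 2013) or the attained value of the criterion (Lin et al. 2024; Saibaba and Ipsen 2025). They do not count roots. For exact likelihoods with two variance components, Gross, Drton and Petrović (2012) and Grządziel (2016) bound the number of complex roots, and the former give bimodal examples. Probabilistic results on multimodality have been obtained for models with independent replicates (Drton 2008; Zwiernik, Uhler and Richards 2017). The probability of a local maximum at the boundary is a classical subject (Anderson and Takemura 1986; Shephard and Harvey 1990; Crainiceanu and Ruppert 2004). We know of no earlier sharp evaluation of $P(N\ge2)$ in these models, for either equation.

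Section 2 recalls the background. The results are stated in Section 3 and proved in Section 4. Section 5 discusses their scope.

## 2. Background for the two equations

### 2.1. Diagonal form

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, continued by zeros, and put $\eta_k=\lambda_k(1+b_0\lambda_k)$. Under (1.1), diagonalizing $K$ gives $S=T-Q$, where

$$T(b)=\sum_k\frac{\lambda_kW_k}{1+b\lambda_k},\qquad Q(b)=\sum_k\frac{\eta_kX_k}{(1+b\lambda_k)^2}.\tag{2.1}$$

Here $X_k\sim\chi^2_1$ and $W_k\sim\chi^2_{n_{\rm R}}/n_{\rm R}$ are all independent, with $W_k=1$ if $n_{\rm R}=\infty$. Both $T$ and $Q$ are decreasing, and $S(b)>0$ for large $b$. Formula (2.1) extends $S$ to $b=0$:

$$S(0)=\frac1{n_{\rm R}}\sum_r\mathbf w_r'K\mathbf w_r-\mathbf y'K\mathbf y .$$

The first term is $\operatorname{tr}K$ in the exact case.

The Fisher information for $\log b$ is $\operatorname{tr}A(b)^2/2$. We also use

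$$\nu(b)=\operatorname{tr}A(b)^2/\|A(b)\|^2\ \ge\ \operatorname{tr}A(b)^2,$$

where $\|\cdot\|$ is the operator norm and $\nu(0)$ is defined by continuity.

### 2.2. The consistent root

We recall the following result for comparison. It is not used in the proofs.

**Theorem 2.1 (Girard).** *Assume (1.3) and compute $S$ with $K=K(\theta)$, where $\theta>0$ and $n_{\rm R}$ are fixed. Let $b_0\theta_0/\theta$ be interior to a compact interval of $(0,\infty)$, and let $\hat b$ minimize a primitive of $S$ over this interval. Then*

$$n^{1/4}(\hat b\theta-b_0\theta_0)\to_{\mathcal D}N\big(0,(1+n_{\rm R}^{-1})4\sqrt2\,(b_0\theta_0)^{3/2}\big).$$

## 3. Results

We begin by excluding extra roots wherever $\nu$ is large.

**Lemma 3.1.** *There are absolute constants $c,C>0$ such that, under (1.1), for all $K$, $b_0$, $n_{\rm R}$ and $L\ge1$, the probability that $S$ has more than one root in $\{b\ge0:\nu(b)\ge L\}$ is at most $Ce^{-cL}$.*

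### 3.1. Case of power-law eigenvalues

Let $b_0$ be fixed and let $K=K_n$ satisfy the following condition.

**(P)** There are $\alpha>1$ and $\ell,C_0>0$ such that $\lambda_k\le C_0nk^{-\alpha}$ for all $k,n$, and $\lambda_{k_n}\sim\ell nk_n^{-\alpha}$ whenever $k_n\to\infty$ and $k_n=o(n^{1/\alpha})$.

In particular, $\lambda_1\asymp\operatorname{tr}K\asymp n$. Define

$$\kappa=\frac{\pi(2b_0\ell^2)^{1/(2\alpha)}}{2\sin(\pi/(2\alpha))},\qquad\bar\kappa=\frac\kappa{2\alpha},$$

$$\Gamma_n(n_{\rm R})=\max_{0<s<n_{\rm R}/(2\lambda_1)}\Big\{\kappa(sn^2)^{1/(2\alpha)}+\frac{n_{\rm R}}2\log\det\Big(I-\frac{2sK}{n_{\rm R}}\Big)\Big\}.\tag{3.1}$$

For $n_{\rm R}=\infty$, the second term is read as $-s\operatorname{tr}K$.

**Theorem 3.1.** *Assume (1.1) and (P). Let $n_{\rm R}\in\{1,2,\dots,\infty\}$ depend on $n$ in any way, and write $\Gamma_n=\Gamma_n(n_{\rm R})$.*

*(i) For some $c>0$ and all large $n$,*

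$$P\big(N\ne1+\mathbf 1\{S(0)>0\}\big)\le e^{-c\Gamma_n}P(S(0)>0).$$

*(ii) We have $\Gamma_n\to\infty$, $\;P(N\ge2)\sim P(S(0)>0)$, and $-\log P(N\ge2)\sim\Gamma_n$.*

*(iii) We have*

$$\Gamma_n\sim\begin{cases}\kappa\,\{n_{\rm R}n^2/(2\lambda_1)\}^{1/(2\alpha)}&\text{if } n_{\rm R}/n^{1/(2\alpha-1)}\to0,\\[1mm] (2\alpha-1)\,\bar\kappa\,(\bar\kappa n^2/\operatorname{tr}K)^{1/(2\alpha-1)}&\text{if } n_{\rm R}/n^{1/(2\alpha-1)}\to\infty.\end{cases}$$

*Moreover, $\Gamma_n(n_{\rm R})\sim\Gamma_n(\infty)$ only in the second case.*

The exact trace satisfies $\operatorname{tr}A(b)\le b\operatorname{tr}K$, and $\operatorname{tr}K$ can be read off the diagonal of $K$. Imposing this bound on the estimate gives the *capped* score

$$S^{\rm c}(b)=\min\{T(b),\operatorname{tr}K\}-Q(b).$$

Let $N^{\rm c}$ be its number of positive roots.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, $-\log P(N^{\rm c}\ge2)\sim\Gamma_n(\infty)$, even for $n_{\rm R}=1$. With probability tending to one, $S^{\rm c}$ and $S$ have the same unique positive root.*

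### 3.2. Case of the Ornstein–Uhlenbeck process

Here the shape parameter used in the fit need not be the true one.

**Theorem 3.3.** *Assume (1.3) and compute the scores with $K=K(\theta)$, for any fixed $\theta>0$. The conclusions of Theorems 3.1 and 3.2 hold with $\alpha=2$ and $\kappa=(2b_0\theta_0\theta)^{1/4}$. In particular, if $\omega\in(0,\pi)$ solves $\omega\tan(\omega/2)=\theta$, then*

$$-\log P(N\ge2)\sim\begin{cases}\big\{\tfrac12b_0\theta_0(\theta^2+\omega^2)\,n_{\rm R}\,n\big\}^{1/4}&\text{if } n_{\rm R}=o(n^{1/3}),\\[1mm] \tfrac34\big\{\tfrac12b_0\theta_0\theta\,n\big\}^{1/3}&\text{if } n_{\rm R}/n^{1/3}\to\infty.\end{cases}$$

*The second line includes the exact equation.*

**Remark 3.1.** The root is thus unique on the whole half-line with probability tending to one. The limit law of Theorem 2.1 therefore holds for any positive root of $S$ or $S^{\rm c}$, without prior bounds on $b_0$ or evaluation of a likelihood.

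**Remark 3.2.** For $\theta=\theta_0$ and fixed $\underline b>0$, Lemma 3.1 bounds the probability of several roots in $[\underline b,\infty)$ by $Ce^{-c\sqrt n}$, for every $n_{\rm R}$. The change of exponent in Theorem 3.3 comes from the neighborhood of $b=0$.

### 3.3. Case of an arbitrary covariance matrix

**Theorem 3.4.** *Under (1.1), as $t\to\infty$ and uniformly in $n_{\rm R}\in\{1,2,\dots,\infty\}$,*

$$\sup\big\{P(N\ge2):\operatorname{tr}A(b_0)^2\ge t\big\}\sim\frac1{\sqrt{2\pi t}} .$$

*The supremum is over all $b_0>0$ and all positive semidefinite $K$ of any size.*

**Remark 3.3.** In the extremal case, an extra mode appears when $X_1$ falls below about $W_1^2/(4t)$. The conditional probability of this event is asymptotically linear in $W_1$, and $EW_1=1$. This is why $n_{\rm R}$ drops out.

## 4. Proofs

Write $m=n_{\rm R}$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $m$.

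### 4.1. Proofs of preliminary results

We use three standard facts. First, if $\xi_k=X_k-1$ or $\xi_k=W_k-1$, then $\log Ee^{u\xi_k}\le2u^2$ for $|u|\le1/4$. Doob's inequality therefore gives

$$P\Big(\max_l\Big|\sum_{k\le l}a_k\xi_k\Big|\ge z\Big)\le2\exp\Big\{-\frac18\min\Big(\frac{z^2}{\sum a_k^2},\frac z{\max|a_k|}\Big)\Big\}.\tag{4.1}$$

Next, let $Y$ be a nonnegative linear combination of independent $\chi_1^2$ variables, with $EY=1$. For $z>0$ and $0<\varepsilon<1$,

$$P(Y\le z)\le\sqrt{ez},\tag{4.2}$$

$$P(|Y-1|\le\varepsilon)\ge c(\varepsilon)>0.\tag{4.3}$$

For (4.2), use $Ee^{-uY}\le(1+2u)^{-1/2}$ with $u=1/(2z)$. For (4.3), note that at most $16/\varepsilon^2$ coefficients exceed $\varepsilon^2/16$. Require the corresponding variables to be within $\varepsilon/2$ of 1. By Chebyshev's inequality, the rest of the sum is within $\varepsilon/2$ of its mean with probability at least $1/2$.

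*Proof of Lemma 3.1.* Discard the zero eigenvalues and put

$$d_k=\frac1{\lambda_k},\qquad g_k(b)=\frac{b+d_1}{b+d_k},\qquad\tau(b)=\frac{b-b_0}{b+d_1}.$$

Then $g_1=1$, each $g_k\in(0,1]$ is nondecreasing in $b$, and $\nu=\sum g_k^2$. From (2.1),

$$\Phi(b):=(b+d_1)S(b)=\sum_kg_k(W_k-X_k)+\tau\sum_kg_k^2X_k.\tag{4.4}$$

For $b\le v\le\infty$, the ratio $g_k(b)/g_k(v)$ lies in $(0,1]$ and is nonincreasing in $k$. Summation by parts gives, for $j=1,2$,

$$\sup_{b\le v}\Big|\sum_kg_k(b)^j\xi_k\Big|\le\max_l\Big|\sum_{k\le l}g_k(v)^j\xi_k\Big|.\tag{4.5}$$

The same holds with the term $k=1$ omitted on both sides.

Let $\varepsilon=1/20$. For each $i\ge0$ such that $\nu(0)\le2^{i+1}L$, apply (4.5) with $v=\sup\{b:\nu(b)\le2^{i+1}L\}$, and then (4.1) with $z=\varepsilon2^iL$. Summing over $i$, we find that outside an event of probability $Ce^{-cL}$,

$$\Big|\sum_kg_k(b)^j\xi_k\Big|\le\varepsilon\nu(b)\qquad\text{whenever }\nu(b)\ge L,$$

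for $j=1,2$ and both choices of $\xi$.

At such points $|\Phi-\tau\nu|\le(2+|\tau|)\varepsilon\nu$. Hence $\Phi$ has the sign of $\tau$ when $|\tau|>3\varepsilon$.

Let a dot denote differentiation in $\log(b+d_1)$. Then $\dot g_k=g_k(1-g_k)$ and $\dot\tau=1-\tau$. When $|\tau|\le3\varepsilon$,

$$\dot\Phi\ge\sum_k(g_k-g_k^2)(W_k-X_k)+(1-3|\tau|)\sum_kg_k^2X_k\ge\{-4\varepsilon+(1-9\varepsilon)(1-\varepsilon)\}\nu>0.$$

Since $\tau$ and $\nu$ are monotone, $\Phi$ has at most one root in $\{\nu\ge L\}$. ∎

### 4.2. Proofs of Theorems 3.1 and 3.2

**Scales.** Let $\varphi(u)=-\frac m2\log(1-2u/m)$, with $\varphi(u)=u$ if $m=\infty$, and let

$$\Lambda(s)=\log Ee^{sT(0)}=\sum_k\varphi(s\lambda_k).$$

The function maximized in (3.1) is strictly concave and has an interior maximum. From now on $s$ is its maximizer, and $h=(sn^2)^{1/(2\alpha)}$. Thus

$$s\Lambda'(s)=\bar\kappa h,\qquad\Gamma_n=\kappa h-\Lambda(s),\qquad(\kappa-\bar\kappa)h\le\Gamma_n\le\kappa h.\tag{4.6}$$

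Since $s\operatorname{tr}K\le\bar\kappa h$, we have $h\le Cn^{1/(2\alpha-1)}$. Evaluating (3.1) at $1/(4\lambda_1)$, and using $\varphi(u)\le2u$ for $u\le1/4$, gives $h\ge cn^{1/(2\alpha)}$. Therefore $h\to\infty$, $h=o(n^{1/\alpha})$ and $s\to0$.

By (P), for each $z>0$ the quantity $\sqrt s\,\lambda_{\lceil zh\rceil}$ tends to $\ell z^{-\alpha}$ and is bounded by $C_0z^{-\alpha}$. Dominated convergence gives, for fixed $D>0$ and $\mu\ge0$,

$$-\frac1h\log Ee^{-DsQ(\mu\sqrt s)}\to\Psi(D,\mu):=\frac12\int_0^\infty\log\Big(1+\frac{2Db_0\ell^2}{(z^\alpha+\mu\ell)^2}\Big)dz.\tag{4.7}$$

The function $\Psi$ is continuous, tends to infinity with $D$, and satisfies $\Psi(D,0)=\kappa D^{1/(2\alpha)}$.

For fixed $D,\mu>0$ we also have

$$\log Ee^{DsT(\mu\sqrt s)}\le2D\sqrt s\sum_k\min(\mu^{-1},\sqrt s\lambda_k)=o(h)\tag{4.8}$$

for large $n$, because every argument of $\varphi$ is then at most $D\sqrt s/\mu\le1/4$. Finally, Fatou's lemma applied to $\operatorname{tr}A^2$ gives, for fixed $M>0$,

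$$\liminf h^{-1}\nu(M\sqrt s)\ge cM^{1/\alpha}.\tag{4.9}$$

**Step 1: the sign at zero.** Chernoff's bound and (4.7) give $P(S(0)>0)\le e^{-\Gamma_n+o(h)}$.

For the reverse inequality, fix $D>1$ and let $\tilde P$ have density proportional to $\exp\{sT(0)-DsQ(0)\}$. Under $\tilde P$, the variables $T(0)$ and $Q(0)$ remain independent nonnegative combinations of $\chi^2_1$ variables, except that $T(0)$ is constant if $m=\infty$. By (4.6) and dominated convergence,

$$\tilde E\,sT(0)=\bar\kappa h,\qquad\tilde E\,sQ(0)=\sum_k\frac{s\eta_k}{1+2Ds\eta_k}\sim\bar\kappa D^{1/(2\alpha)-1}h.$$

By (4.3), with $\tilde P$-probability at least $c(\varepsilon)^2$, both variables are within a factor $1\pm\varepsilon$ of their means. If $\varepsilon$ is small enough, depending on $D$, and $n$ is large, then on this event

$$sQ(0)<(1-\varepsilon)\bar\kappa h\le sT(0),\qquad\frac{dP}{d\tilde P}\ge\exp\big\{\Lambda(s)-\kappa D^{1/(2\alpha)}h-3\varepsilon\bar\kappa h-o(h)\big\}.$$

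Taking $D$ close to 1, we conclude that for each $\delta>0$ there is $\varepsilon>0$ such that, for large $n$,

$$P\{sQ(0)<(1-\varepsilon)\bar\kappa h\le sT(0)\}\ge e^{-\Gamma_n-\delta h}.\tag{4.10}$$

Hence $-\log P(S(0)>0)\sim\Gamma_n$.

**Step 2: the interval $[0,\mu\sqrt s]$.** The next estimate shows that a sign change near zero is overwhelmingly likely to be a single downward crossing, even relative to the small probability in Step 1.

Put $t_k=\lambda_k/\lambda_1$ and $v_k=(1+b\lambda_k)^{-1}$. Then

$$S+\frac{S'}{4\lambda_1}=\sum_k\lambda_kW_kv_k\Big(1-\frac{t_kv_k}4\Big)-\sum_k\eta_kX_kv_k^2\Big(1-\frac{t_kv_k}2\Big).$$

The function $v(1-t_kv/4)$ is increasing on $[0,1]$. So, throughout $[0,\mu\sqrt s]$, the right side is at most $T^*-Q^*$, where

$$T^*=\sum_k\lambda_k\Big(1-\frac{t_k}4\Big)W_k,\qquad Q^*=\sum_k\frac{\eta_k(1-t_k/2)}{(1+\mu\sqrt s\lambda_k)^2}X_k .$$

Since $t_{\lceil zh\rceil}\to0$ for each $z>0$, the limit (4.7) also holds for $Q^*$.

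Take $D=1+\delta$ with $0<\delta\le1/8$. If $t_k\ge1/2$, then $D(1-t_k/4)\le1$. If $t_k<1/2$, then $2s\lambda_k/m\le1/2$, so $\varphi'(Ds\lambda_k)\le\varphi'(s\lambda_k)/(1-\delta)$. By convexity of $\varphi$,

$$\log Ee^{DsT^*}\le\Lambda(s)+\frac\delta{1-\delta}\sum_{k\ge2}s\lambda_k\varphi'(s\lambda_k).$$

Let $c_0=\inf_n\lambda_1/\operatorname{tr}K>0$. The same sum over all $k\ge1$ equals $\bar\kappa h$. As $\varphi'$ is nondecreasing, the term $k=1$ accounts for at least a fraction $c_0$ of it. Chernoff's bound now gives

$$\log P(T^*\ge Q^*)\le\Lambda(s)+\frac{\delta(1-c_0)}{1-\delta}\bar\kappa h-\Psi(1+\delta,\mu)h+o(h).$$

We have $\Psi(1+\delta,0)=\kappa+\bar\kappa\delta+O(\delta^2)$. Choosing first $\delta$ and then $\mu>0$ small enough yields

$$P(T^*\ge Q^*)\le e^{-\Gamma_n-ch}\tag{4.11}$$

for large $n$. Outside this event, $e^{4\lambda_1b}S(b)$ is strictly decreasing on $[0,\mu\sqrt s]$.

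**Step 3: the interval $[\mu\sqrt s,M\sqrt s]$.** For any fixed $M>\mu$, monotonicity gives $S\le T(\mu\sqrt s)-Q(M\sqrt s)$ on this interval. By (4.7) and (4.8), for every $D>0$,

$$P\{T(\mu\sqrt s)\ge Q(M\sqrt s)\}\le e^{-\Psi(D,M)h+o(h)}.\tag{4.12}$$

Since $D$ is arbitrary, this probability is $o(e^{-Bh})$ for every $B$.

**Step 4: the interval $[M\sqrt s,\infty)$.** By Lemma 3.1 and (4.9), the probability of more than one root here is at most $C\exp(-cM^{1/\alpha}h)$. For $M$ large enough, this is $o(e^{-(\kappa+1)h})$.

**Conclusion of the proof of Theorem 3.1.** Exclude the three events of Steps 2–4. Their total probability is at most $e^{-\Gamma_n-ch}$.

Then $S<0$ on $[\mu\sqrt s,M\sqrt s]$. As $S$ is eventually positive, it has exactly one root beyond this interval. In $(0,\mu\sqrt s)$ it has one root if $S(0)>0$, and none otherwise. Together with Step 1 and (4.6), this proves (i) and (ii).

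For (iii), suppose first that $m=o(n^{1/(2\alpha-1)})$. The upper bound follows from $s<m/(2\lambda_1)$ and $\Lambda\ge0$. For the lower bound, evaluate (3.1) at $(1-\varepsilon)m/(2\lambda_1)$. There $\Lambda=O(m/\varepsilon)$, and $m=o((mn)^{1/(2\alpha)})$.

Suppose next that $m/n^{1/(2\alpha-1)}\to\infty$. Then $s\lambda_1\le\bar\kappa h=o(m)$, so

$$\Lambda(s)\sim s\operatorname{tr}K\sim s\Lambda'(s)=\bar\kappa h.$$

It follows that $h\sim(\bar\kappa n^2/\operatorname{tr}K)^{1/(2\alpha-1)}$ and $\Gamma_n\sim(\kappa-\bar\kappa)h$, as stated.

Finally, let $s_\infty,h_\infty$ be the scales for $m=\infty$. Write the variable in (3.1) as $\sigma s_\infty$ and use $\varphi(u)\ge u+u^2/m$. This gives

$$\frac{\Gamma_n(m)}{h_\infty}\le\max_{\sigma>0}\Big\{\kappa\sigma^{1/(2\alpha)}-\bar\kappa\sigma-(c_0\bar\kappa\sigma)^2\frac{h_\infty}m\Big\}.$$

Without the last term, the maximum is $\Gamma_n(\infty)/h_\infty=\kappa-\bar\kappa$, attained only at $\sigma=1$. So $\Gamma_n(m)/\Gamma_n(\infty)$ stays bounded away from 1 along any subsequence on which $m/h_\infty$ is bounded. ∎

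*Proof of Theorem 3.2.* Use $s=s_\infty$ and $h=h_\infty$, so that $s\operatorname{tr}K=\bar\kappa h$. Relations (4.7)–(4.9) hold at these scales for any number of probes. Hence so do Steps 3 and 4.

By (4.8), $P\{T(M\sqrt s)\ge\operatorname{tr}K\}\le e^{-D\bar\kappa h+o(h)}$ for every $D$. Also $S^{\rm c}\le S$. So, for $M$ large, outside an event of probability $o(e^{-(\kappa+1)h})$:

- $S^{\rm c}<0$ on $[\mu\sqrt s,M\sqrt s]$;
- $S^{\rm c}=S$ on $[M\sqrt s,\infty)$, where both have exactly one root.

A root of $S^{\rm c}$ in $[0,\mu\sqrt s]$ requires $Q(\mu\sqrt s)\le\operatorname{tr}K$. This has probability at most $\exp\{\bar\kappa h-\Psi(1,\mu)h+o(h)\}$. Letting $\mu\downarrow0$ proves the upper bound on $P(N^{\rm c}\ge2)$. Together with Theorem 3.1, it also proves the assertion about the common root.

Conversely, $S^{\rm c}(0)>0$ if $Q(0)<(1-\varepsilon)\operatorname{tr}K\le T(0)$. The two inequalities are independent. By (4.10) for $m=\infty$, the first has probability at least $e^{-\Gamma_n(\infty)-\delta h}$. By (4.3), the second has probability at least $c(\varepsilon)$. Outside the exceptional event above, $S^{\rm c}(0)>0$ forces $N^{\rm c}\ge2$. This proves the lower bound. ∎

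### 4.3. Proof of Theorem 3.3

Let $\rho=e^{-\theta/n}$. The matrix $(1-\rho^2)K(\theta)^{-1}$ is the tridiagonal Toeplitz matrix with diagonal $1+\rho^2$ and off-diagonals $-\rho$, with $\rho^2$ subtracted from its two extreme diagonal entries. The Toeplitz matrix has eigenvalues

$$\gamma_k=(1-\rho)^2+2\rho\Big(1-\cos\frac{k\pi}{n+2}\Big),\qquad1\le k\le n+1.$$

By interlacing, $\gamma_{k-2}\le(1-\rho^2)/\lambda_k\le\gamma_k$ for $3\le k\le n+1$. Also $\lambda_1\le\operatorname{tr}K=n+1$. Hence (P) holds with $\alpha=2$ and $\ell=2\theta/\pi^2$.

Moreover, $\lambda_1/n$ converges to the largest eigenvalue of the kernel $e^{-\theta|u-v|}$ on $[0,1]$. This eigenvalue is $2\theta/(\theta^2+\omega^2)$, with positive eigenfunction $\cos\{\omega(u-1/2)\}$.

Let $P_1$ be the law under which the parameters are $(b_0\theta_0/\theta,\theta)$. Under $P_1$ the fitted model is correct, so Theorems 3.1 and 3.2 apply. Substitution gives $\kappa=(2b_0\theta_0\theta)^{1/4}$ and the two displayed equivalents. It remains to pass from $P_1$ to the true law $P_0$.

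Both signals are stationary Ornstein–Uhlenbeck processes $Z$ with the same product $a=b_0\theta_0$ of their parameters. Denote the two laws by $P_-$ and $P_+$, with shape parameters $\theta_-\le\theta_+$. Girsanov's formula gives

$$\frac{dP_+}{dP_-}=C\exp\Big[-\frac{\theta_+-\theta_-}{4a}\Big\{Z(0)^2+Z(1)^2+(\theta_++\theta_-)\int_0^1Z^2\Big\}\Big]\le C.\tag{4.13}$$

The spectral density $a/\{\pi(\theta^2+u^2)\}$ decreases with $\theta$. So the covariance matrix of $\mathbf y$ is smaller under $P_+$ than under $P_-$.

Anderson's (1955) inequality states that decreasing the covariance of a centered Gaussian vector increases the probability of each symmetric convex set. Thus, for any event $\mathcal C$ that is symmetric and convex in $\mathbf y$ given the probes,

$$P_-(\mathcal C)\le P_+(\mathcal C)\le CP_-(\mathcal C).$$

Every event estimated in Section 4.2, except that of Step 4, is of this type: it bounds a nonnegative quadratic form in $\mathbf y$ from above, or involves only the probes, or is an intersection of such events. These probabilities therefore change by bounded factors only.

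The reciprocal of (4.13) has a finite positive moment under $P_-$, by Fernique's theorem. Hölder's inequality then gives $P_0(\mathcal E)\le CP_1(\mathcal E)^\beta$ for all events $\mathcal E$, with $\beta>0$ independent of $n$. Enlarging $M$ in Step 4 compensates for this power. All the conclusions follow under $P_0$. ∎

### 4.4. Proof of Theorem 3.4

**Upper bound.** Put $\nu_0=\nu(b_0)\ge\operatorname{tr}A(b_0)^2$. We show that

$$P(N\ge2)\le(1+o(1))(2\pi\nu_0)^{-1/2}\qquad\text{as }\nu_0\to\infty,$$

uniformly in everything else. Let $L=\log^2\nu_0$. Events of probability $Ce^{-cL}=o(\nu_0^{-1/2})$ will be called negligible.

By Lemma 3.1, it suffices to bound the probability of a root in $\{b:\nu(b)<L\}$. If this set is nonempty, it is an interval $[0,v)$ with $v<b_0$ and $\nu(v)=L$. In the notation of (4.4), put

$$x=\frac{b+d_1}{b_0+d_1},\qquad G(b)=\sum_{k\ge2}g_k(W_k-X_k),\qquad U(b)=\sum_{k\ge2}g_k^2X_k,\qquad H=W_1+G.$$

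Multiplying (4.4) by $x$ shows that a root satisfies

$$X_1+(1-x)U=xH.\tag{4.14}$$

For $b\le b_0$ we have $g_k(b)\ge xg_k(b_0)$. Hence $x^2\le L/\nu_0=o(1)$ on $[0,v]$, and $U(b)\ge x^2U(b_0)$. Outside a negligible event, (4.1) gives $U(b_0)\ge(1-o(1))\nu_0$. At a root, (4.14) then implies $H>0$ and

$$X_1\le\max_x\{xH-(1-o(1))\nu_0x^2\}=(1+o(1))\frac{H^2}{4\nu_0},\qquad U\le(1+o(1))\frac{H^2}{\nu_0}.\tag{4.15}$$

The second bound uses $x\le\{U/U(b_0)\}^{1/2}$.

By (4.1) and (4.5), for each deterministic $v'\le v$, outside a negligible event,

$$\sup_{b\le v'}|G(b)|\le2L\sqrt{\nu(v')-1}.\tag{4.16}$$

Let $v_1$ be the least $b\ge0$ with $\nu(b)-1\ge\nu_0^{-1/2}$. We treat the two sides of $v_1$ separately.

On $[0,v_1)$, (4.16) gives $H\le W_1+2L\nu_0^{-1/4}$. Now $X_1$ is independent of $W_1$, and $P(X_1\le z^2)\le z\sqrt{2/\pi}$. By (4.15), the probability of a root in this interval is at most

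$$(1+o(1))\sqrt{\frac2\pi}\;\frac{EW_1+2L\nu_0^{-1/4}}{2\sqrt{\nu_0}}=\frac{1+o(1)}{\sqrt{2\pi\nu_0}} .$$

On $[v_1,v)$, outside a negligible event, $W_1\le L$ and $H\le3L^{3/2}$. Since $U$ is nondecreasing, a root forces both

$$X_1\le CL^3/\nu_0\qquad\text{and}\qquad U(v_1)\le CL^3/\nu_0.$$

These events are independent, and $EU(v_1)\ge\nu_0^{-1/2}$. By (4.2), their intersection has probability $O(L^3\nu_0^{-3/4})=o(\nu_0^{-1/2})$. This proves the upper bound.

**Lower bound.** Take $b_0=1$. Let $K$ have one eigenvalue $t^2$ and $j=\lceil t(1+t)^2\rceil$ eigenvalues equal to $1/t$. Then $\operatorname{tr}A(1)^2\ge t$. With $d_1=t^{-2}$, and with $\bar W,\bar X$ the averages over the $j$ small eigenvalues,

$$S(b)=\frac{W_1}{b+d_1}-\frac{(1+d_1)X_1}{(b+d_1)^2}+j\,\frac{(b+t)\bar W-(1+t)\bar X}{(b+t)^2}.$$

By (4.1), both averages are within $t^{-5/4}$ of 1 outside an event of probability $Ce^{-c\sqrt t}$. The last term is then $-t(1-b+o(1))$, uniformly on $[0,1/2]$.

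Suppose also that $t^{-1/2}\le W_1\le t^{1/4}$ and $X_1\le(1-\varepsilon)W_1^2/(4t)$. Then $S(1/2)<0$. At $b=W_1/(2t)-d_1\in(0,1/2)$, however,

$$S(b)\ge2t-(1-\varepsilon)t-t-o(t)>0.$$

As $S$ is eventually positive, $N\ge2$.

The conditions on $W_1$ and $X_1$ have probability

$$(1+o(1))\sqrt{\frac{1-\varepsilon}{2\pi t}}\;E\big[W_1;\ t^{-1/2}\le W_1\le t^{1/4}\big].$$

The expectation tends to 1 uniformly in $m$, because $EW_1=1$ and $EW_1^2\le3$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 5. Discussion

The exponential tilting in Step 1 is the usual method for small-ball probabilities of Gaussian quadratic forms; see Li and Shao (2001). For $\alpha=2$ and the exact equation, it reproduces the constant $3/8$ known for integrated Brownian motion (Khoshnevisan and Shi 1998). The additional points here are the competition between this small-ball event and the upper tail of the probes, and the estimate (4.11). The latter shows that other patterns of roots are negligible even on this scale. Consequently, $P(N\ge2)$ is asymptotically the probability that a single quadratic form in $(\mathbf y,\mathbf w_1,\dots,\mathbf w_{n_{\rm R}})$ is positive.

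In the Ornstein–Uhlenbeck model both probabilities are very small for large $n$. The exponents grow much more slowly for smooth processes. Condition (P) holds, for example, for a stationary process on the circle observed at $n$ equally spaced sites, when its covariance has Fourier coefficients asymptotic to a positive multiple of $|k|^{-\alpha}$. With $\alpha=6$ and one probe, the exponent is of order only $n^{1/12}$. Theorem 3.4 shows that, without any condition on the spectrum, even the exact equation offers only a polynomial guarantee.

We have not treated an unknown noise variance, joint maximization over $b$ and $\theta$, or non-Gaussian probes. We also make no claim that capping helps for spectra outside (P).

## References

Anderson T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

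Anderson T.W. and Takemura A. (1986). Why do noninvertible estimated moving averages occur? *J. Time Ser. Anal.* **7**, 235–254.

Chen H.S., Simpson D.G. and Ying Z. (2000). Infill asymptotics for a stochastic process model with measurement error. *Statistica Sinica* **10**, 141–156.

Crainiceanu C.M. and Ruppert D. (2004). Likelihood ratio tests in linear mixed models with one variance component. *J. Roy. Statist. Soc. B* **66**, 165–185.

Drton M. (2008). Multiple solutions to the likelihood equations in the Behrens–Fisher problem. *Statist. Probab. Lett.* **78**, 3288–3293.

Girard D.A. (preprint). A comparison of likelihood methods and their fast randomized versions for stochastic process models with measurement error. CNRS and Université Joseph Fourier.

Gross E., Drton M. and Petrović S. (2012). Maximum likelihood degree of variance component models. *Electron. J. Stat.* **6**, 993–1016.

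Grządziel M. (2016). On the maximum likelihood degree of linear mixed models with two variance components. arXiv:1608.08789.

Khoshnevisan D. and Shi Z. (1998). Chung's law for integrated Brownian motion. *Trans. Amer. Math. Soc.* **350**, 4253–4264.

Li W.V. and Shao Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* **19**, 533–597.

Lin J.A., Padhy S., Mlodozeniec B., Antorán J. and Hernández-Lobato J.M. (2024). Improving linear system solvers for hyperparameter optimisation in iterative Gaussian processes. arXiv:2405.18457.

Saibaba A.K. and Ipsen I.C.F. (2025). Stochastic trace optimization of parameter dependent matrices based on statistical learning theory. arXiv:2508.05764.

Shephard N.G. and Harvey A.C. (1990). On the probability of estimating a deterministic component in the local level model. *J. Time Ser. Anal.* **11**, 339–347.

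Stein M.L., Chen J. and Anitescu M. (2013). Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Statist.* **7**, 1162–1191.

Zwiernik P., Uhler C. and Richards D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *J. Roy. Statist. Soc. B* **79**, 1269–1292.
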